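\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Non-Universality of Projected Stochastic Gradient Descent over $\calP_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian models of stochastic gradient descent (SGD) rest on the principle that, for a small step size $h$, only the first two moments of the noise matter. Oprea, Li and Yang proved a weak error bound of order $h^2$ for SGD over probability measures on a compact convex set $\calX\subset\R^d$, assuming that no update leaves $\calX$. They asked what happens when the boundary is active, and whether matching more moments raises the order. We show that, with Euclidean projection, the best possible order is $1/2$ in every dimension $d\ge3$. This is the order obtained by discarding the noise altogether. In fact, \emph{any} two distinct noise laws with the same mean and covariance produce a discrepancy of exact order $\sqrt h$ on some strongly convex quadratic problem, at every positive time and in the long run. Hence no finite number of moments gives a better approximation. The domain is a box with one edge partly shaved off. For finite sums we also show that this failure cannot occur on polytopes, on $C^{1,1}$ bodies, or in the plane.
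\end{abstract}

\section{Introduction}

Stochastic gradient descent with step size $h$ stays within distance of order $\sqrt h$ of gradient descent over bounded time intervals. Diffusion approximations describe these fluctuations by replacing the sampling noise with Gaussian noise of the same mean and covariance~\cite{LTE}. Such a model improves on gradient descent only if its error is $o(\sqrt h)$.

Oprea, Li and Yang~\cite{OLY} studied this replacement for the problem
\[
\min_{\rho\in\calP_2(\calX)}\E_\gamma[\calE_\gamma(\rho)],
\]
where $\calX\subset\R^d$ is compact and convex. For smooth observables they bounded the weak error by $C_Th^2$. Their assumption (A1) requires the Gaussian update to map $\calX$ into itself almost surely. A bounded Gaussian vector is constant, so any problem with nonzero noise needs a rule at the boundary. The computations in~\cite{OLY} use the Euclidean projection $\pi_\calX$, which gives the iteration
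\begin{equation}\label{eq:sgd}
\rho_{k+1}=\bigl(\pi_\calX\circ(\mathrm{Id}-hu_{\gamma_k}(\cdot,\rho_k))\bigr)_\#\rho_k,
\qquad u_\gamma(\cdot,\rho):=\nabla\frac{\delta\calE_\gamma}{\delta\rho}(\rho),
\end{equation}
with independent samples $\gamma_k$. Its Gaussian approximation is
\begin{equation}\label{eq:gauss}
\tilde\rho_{k+1}=\bigl(\pi_\calX\circ(\mathrm{Id}-hu_{\omega_k}(\cdot,\tilde\rho_k))\bigr)_\#\tilde\rho_k,
\qquad\tilde\rho_0=\rho_0,
\end{equation}
where $u_\omega(\cdot,\rho)$ is the Gaussian field with the mean and covariance kernel of $u_\gamma(\cdot,\rho)$. The projection is never activated in the experiments of~\cite{OLY}. That paper proposes three extensions: allowing an active boundary, matching more moments, and exploiting contraction for long times.

We determine how much can be proved in these directions on a general compact convex set. Some loss is expected. A projected step overshoots the boundary by an amount of order $h$, and overshoots depend on the whole step distribution, as in Siegmund's corrected diffusion approximations~\cite{Sie}. This suggests that the order drops from two to one.

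Our main result is that it drops to $1/2$. For any two distinct centered noise laws on $\R^d$, $d\ge3$, with equal covariance, we construct a strongly convex quadratic problem on which the expectations of a linear observable differ by $(c+o(1))\sqrt h$, with $c\ne0$. Thus the leading-order fluctuations of projected SGD, over this family of problems, determine the entire noise law. Neither additional moments nor contraction removes the discrepancy. For finite sums of losses with Lipschitz velocity fields, our results give the following worst-case orders, up to logarithmic factors in the first two rows.
\begin{center}
\begin{tabular}{lc}
\hline
Domain $\calX$ & Weak order of~\eqref{eq:gauss}\\
\hline
polytope, or convex body with $C^{1,1}$ boundary & $1$\\
convex body in $\R^2$ & between $2/3$ and $1$\\
general convex body in $\R^d$, $d\ge3$ & $1/2$\\
\hline
\end{tabular}
\end{center}

Earlier results in fixed dimension point toward universality. Without constraints, Gess, Gvalani and Konarovskyi~\cite{GGK} obtained an $o(\sqrt h)$ Gaussian approximation of measure-valued SGD. The sharp Euclidean rates in~\cite{HWZM,Seo} correspond, up to logarithms, to order $h$ for the unscaled iterates. Zhang, Huo, Chen and Xie~\cite{ZHCX} showed that for nonsmooth contractive stochastic approximation the rescaled stationary limit can be non-Gaussian, but still depends on the noise only through its covariance. For projected SGD, Davis, Drusvyatskiy and Jiang~\cite{DDJ} proved asymptotic normality of the averaged iterates under conditions that include linear independence of the active constraint gradients. Our example violates that condition. The closest negative result we know is that of Gheissari and Jagannath~\cite{GJ}, who found non-universal diffusion limits of SGD as the dimension tends to infinity. There the extra drift comes from a Berry--Esseen correction. Here the dimension, the domain and the losses are fixed as $h\to0$.

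The proof exploits a minimizer at which the Lagrange multipliers are not unique. A fast Markov chain, living within distance $O(h)$ of an edge, selects a multiplier. The curvature of the boundary turns this multiplier into a restoring force on the fluctuations of size $\sqrt h$ along the edge. We identify the limit by Kurtz's averaging method~\cite{Kur}. The selection of a drift by a fast boundary process is familiar from loss networks~\cite{HK}.

Section~\ref{sec:background} introduces the domain and the tools. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:benchmark} gives one explicit problem on which every moment-matched replacement of the noise fails. Section~\ref{sec:conclusion} discusses limitations.

\section{Mathematical background}\label{sec:background}

This section prepares four tools: elementary error bounds, the geometry of the example, the ergodic theory of its boundary chain, and a stability estimate for projected recursions.

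Throughout, $0<h\le1/2$, $t_+=\max(t,0)$, and $n=\lfloor T/h\rfloor$ unless stated otherwise. Constants $C$ may depend on the problem and on $T$, but not on $h$. A convex body is a compact convex set with nonempty interior. A vector $r$ is an \emph{inward normal} to a closed convex set $K$ at $y\in K$ if $\ip{r}{x-y}\ge0$ for all $x\in K$. The projection $\pi_K$ is $1$-Lipschitz, and $\pi_K(x)-x$ is an inward normal at $\pi_K(x)$.

\subsection{Lifted iterations and elementary bounds}

Write $\bar u=\E_\gamma u_\gamma$, and define the weak error
\[
e_h(G,T):=|\E G(\rho_n)-\E G(\tilde\rho_n)|.
\]
Lipschitz conditions on velocity fields refer to the distance $|x-x'|+W_2(\rho,\rho')$.

\begin{assumption}
We use one of the following conditions. The second implies the first.
\begin{enumerate}
\item[(B1)] The field $\bar u$ is $L$-Lipschitz, and $\E_\gamma|u_\gamma(x,\rho)|^2\le L^2$ for all $x,\rho$.
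\item[(B2)] The sample $\gamma$ takes finitely many values $1,\dots,N$, and each field $u_j$ is Lipschitz.
\end{enumerate}
\end{assumption}

As in~\cite{OLY}, we lift to a Hilbert space. Let $\bH=L^2(\rho_0;\R^d)$. For $\calX$-valued $X\in\bH$ put $\bu_\gamma(X)=u_\gamma(X(\cdot),X_\#\rho_0)$, and define $\bar\bu$ likewise. An $L$-Lipschitz field has a $2L$-Lipschitz lift. Then $\rho_k=(X_k)_\#\rho_0$, where
\[
X_0=\mathrm{Id},\qquad X_{k+1}=\pi_\calX\circ\bigl(X_k-h\bu_{\gamma_k}(X_k)\bigr).
\]
Define $\tilde X_k$ in the same way with the Gaussian field, and $\bar X_k$ with the mean field.

\begin{prop}\label{prop:elementary}
\begin{enumerate}
\item[(a)] Under (B1), $\E\|X_k-\bar X_k\|_\bH^2\le TL^2e^{4LT}h$ for $k\le n$, and the same holds for $\tilde X_k$. Hence $e_h(G,T)\le C\sqrt h$ for every $W_2$-Lipschitz $G$.
\item[(b)] If $\calX$ has more than one point, there are a problem satisfying (B2), a linear observable $G$ and $c>0$ such that $e_h(G,T)\ge ch$ for all small $h$.
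\end{enumerate}
\end{prop}

\begin{proof}
The projection is $1$-Lipschitz and the noise is conditionally centered, so
\[
\E\|X_{k+1}-\bar X_{k+1}\|_\bH^2\le(1+2Lh)^2\,\E\|X_k-\bar X_k\|_\bH^2+h^2L^2 .
\]
The same inequality holds for $\tilde X_k$. Iterating proves (a).

For (b), let $x_*,x_{**}$ realize the diameter of $\calX$, and let $e$ be the unit vector along $x_*-x_{**}$. The projection maps the line through these points onto the segment between them. Take $G(\rho)=\int\ip{e}{x}\,d\rho$, $\calE_\gamma=-\gamma G$ with $\gamma$ uniform on $\{0,2\}$, and $\rho_0=\delta_{x_*}$. SGD never moves. The Gaussian iteration stays on the segment and has $\omega\sim\mathcal N(1,1)$ in place of $\gamma$. If its last sample is at most $-1$, it ends at distance at least $h$ from $x_*$.
\end{proof}

\subsection{A box with a shaved edge}

Let $d\ge3$, and call the first three coordinates $p,q,z$. For $0<\kappa\le1$ define
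\[
\calY_\kappa:=\Bigl\{p\ge0,\ q\ge0,\ p+q\ge\frac\kappa2z_+^2\Bigr\},
\qquad
\calX_\kappa:=\calY_\kappa\cap[-1,1]^d .
\]
We use the quadratic loss of the first benchmark in~\cite{OLY}, and a linear observable:
\begin{equation}\label{eq:problem}
\calE_\gamma(\rho)=\frac12\int|x-\gamma|^2\,d\rho(x),\qquad
\gamma=\xi-b,\qquad G(\rho)=\int z\,d\rho .
\end{equation}
Here $b=(b_1,b_2,0,\dots,0)$ with $0<b_1<b_2$, and we also write $b$ for $(b_1,b_2)$. The noise $\xi=(\xi^{(1)},\dots,\xi^{(d)})$ has a centered law $\nu$ with $s^2:=\E|\xi|^2<\infty$. The expected loss is strongly displacement convex, with minimizer $\delta_0$ in $\calP_2(\calX_\kappa)$.

On $\calP_2(\calX_\kappa)$, the observable equals $\psi(\int z\,d\rho)$ for a suitable $\psi\in C_c^\infty(\R)$. The lift of this functional has bounded Fr\'echet derivatives of all orders, so it belongs to the test class of~\cite{OLY}.

Write $\rho_k^\nu$ for the iterates~\eqref{eq:sgd} of this problem. They are obtained by moving every point according to
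\begin{equation}\label{eq:particle}
x_{k+1}=\pi_{\calX_\kappa}\bigl((1-h)x_k+h\gamma_k\bigr).
\end{equation}
The approximation~\eqref{eq:gauss} is $\rho_k^{\tilde\nu}$, where $\tilde\nu$ is the centered Gaussian law with the covariance of $\nu$.

The cross-sections of $\calY_\kappa$ in the $(p,q)$ variables are the sets
\[
K_a:=\{v\in\R_+^2:v_1+v_2\ge a\},\qquad a\ge0.
\]
The projection onto $K_a$ is
\begin{equation}\label{eq:slice}
\begin{aligned}
\Pi_a(v)&=\bigl((v_1+\Lambda(a,v))_+,\ (v_2+\Lambda(a,v))_+\bigr),\\
\Lambda(a,v)&:=\Bigl(\min\Bigl\{a-v_1,\ a-v_2,\ \frac{a-v_1-v_2}2\Bigr\}\Bigr)_+ .
\end{aligned}
\end{equation}
Indeed, for $a>0$ the Karush--Kuhn--Tucker (KKT) conditions show that the multiplier of the constraint $v_1+v_2\ge a$ is unique. It is the least $\lambda\ge0$ with $(v_1+\lambda)_++(v_2+\lambda)_+\ge a$, which is $\Lambda(a,v)$. For $a=0$ the formula is checked directly. Both $\Lambda$ and $\Pi$ are jointly Lipschitz in $(a,v)$. Each coordinate of $\Pi_a(v)-v$ is at least $\Lambda(a,v)$.

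\subsection{The boundary chain}

Let $\eta=(\xi^{(1)}-b_1,\xi^{(2)}-b_2)$. For $v\in\R_+^2$ define
\[
P_af(v):=\E f(\Pi_a(v+\eta)),\qquad g(a,v):=\E\Lambda(a,v+\eta).
\]
The function $g$ is jointly Lipschitz, and $0\le g(a,v)\le a+\E|\eta|$.

\begin{prop}\label{prop:chain}
For each $a\ge0$, the kernel $P_a$ has a unique invariant probability measure $\theta_a$. The \emph{mean multiplier}
\[
\ell_\nu(a):=\int g(a,v)\,d\theta_a(v)
\]
is continuous in $a$ and takes values in $[0,b_1]$. Moreover, there are random variables $r_1,r_2$, defined jointly with $\xi$, such that
\begin{equation}\label{eq:ell0}
\ell_\nu(0)=\E\min(r_1,r_2),\qquad 0\le r_i\le(b_i-\xi^{(i)})_+,\qquad \E r_i=b_i .
\end{equation}
\end{prop}

\begin{proof}
\emph{Existence.} Put $v_a=(a,0)\in K_a$. For $v\in\R_+^2$ we have $\ip{b}{v}\ge b_1|v|$, and so
\[
\E|\Pi_a(v+\eta)-v_a|^2\le|v-v_a|^2-2b_1(|v|-a)+\E|\eta|^2 .
\]
Thus the chain $(V_j)$, from any starting point, satisfies
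\[
\limsup_{m\to\infty}\frac1m\sum_{j<m}\E|V_j|\le a+\frac{\E|\eta|^2}{2b_1}.
\]
The kernel is Feller, so an invariant law exists by the Krylov--Bogolyubov argument. Fatou's lemma, applied to the truncations $\min(|v|,R)$, shows that the first moment of every invariant law obeys the same bound.

\emph{Uniqueness.} Start two chains from two invariant laws, and drive them by the same noise. Krylov--Bogolyubov applied to the pair gives a stationary pair $(V_j,V_j')$ with these marginals. Put
\[
D_j=V_j-V_j',\qquad r=V_1-V_0-\eta,\qquad r'=V_1'-V_0'-\eta .
\]
The vectors $r,r'$ are inward normals at $V_1,V_1'$. Hence every term on the right of
\[
|D_0|^2-|D_1|^2=|r-r'|^2+2\ip{r}{-D_1}+2\ip{r'}{D_1}
\]
is nonnegative. Since $|D_0|$ and $|D_1|$ have the same law, all three terms vanish almost surely. Therefore $D_1=D_0$ and $\ip{r}{D_0}=0$. Stationarity now gives $\E[V_1-V_0\mid D_0]=0$, that is, $\E[r\mid D_0]=b$. It follows that $\ip{b}{D_0}=0$.

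On the event $\{D_0\ne0\}$, the planar vectors $r$ and $b$ are both orthogonal to $D_0$. As $r$ has nonnegative coordinates, $r=tb$ with $t\ge0$. If $t>0$, then $V_1$ minimizes $\ip{b}{\cdot}$ over $K_a$, and so does $V_1'$, because $\ip{b}{D_1}=0$. Since $0<b_1<b_2$, the only minimizer is $v_a$, which contradicts $D_1\ne0$. So $r=0$ on $\{D_0\ne0\}$. In view of $\E[r\mid D_0]=b$, this event is null.

\emph{The mean multiplier.} If $a_j\to a$, the laws $\theta_{a_j}$ are tight by the moment bound. Every limit point is $P_a$-invariant because $\Pi$ is Lipschitz. Hence $\theta_{a_j}\to\theta_a$ and $\ell_\nu(a_j)\to\ell_\nu(a)$. Writing $r=(r_1,r_2)$, we have $\E r_i=b_i$ and $\Lambda(a,V_0+\eta)\le r_1$, so $\ell_\nu\le b_1$. When $a=0$, $r$ is the coordinatewise negative part of $V_0+\eta$, and $\Lambda(0,V_0+\eta)=\min(r_1,r_2)$. Since $V_0\in\R_+^2$, this proves~\eqref{eq:ell0}.
\end{proof}

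\subsection{Stability of projected recursions}

The next proposition is needed only for the upper bounds. For inputs of bounded variation, Tanaka's inequality~\cite{Tan} gives H\"older exponent $1/2$ on every convex set. We need a larger exponent. Part (a) is due to Dupuis and Ishii~\cite{DI}. For (b) and (c) we adapt their idea of measuring distance with a function that is flat in the reflection directions.

\begin{prop}\label{prop:stability}
Let $\calX$ be a convex body and $y_0=y_0'\in\calX$. For $k<n$ let
\[
y_{k+1}=\pi_\calX(y_k+w_k),\qquad y_{k+1}'=\pi_\calX(y_k'+w_k').
\]
Put $\delta_k=\sum_{i<k}(w_i-w_i')$. Suppose that $|\delta_k|,|w_k|,|w_k'|\le\eps$ for all $k$, and that $\sum_k(|w_k|+|w_k'|)\le S$. Then, with $C$ depending only on $\calX$, the distance $\max_{k\le n}|y_k-y_k'|$ is at most
\begin{enumerate}
\item[(a)] $C\eps$, if $\calX$ is a polytope;
\item[(b)] $Ce^{CS}\eps$, if $\partial\calX$ is $C^{1,1}$;
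\item[(c)] $C(\eps+S^{1/3}\eps^{2/3})$, if $d=2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The Skorokhod map with normal reflection in a convex polyhedron is Lipschitz on c\`adl\`ag paths for the uniform norm~\cite{DI}. The recursions are this map applied to step functions.

For the other parts put $r_k=y_{k+1}-y_k-w_k$, define $r_k'$ likewise, and set $D_k=y_k-y_k'-\delta_k$. Then $D_{k+1}-D_k=r_k-r_k'$, $|r_k|\le|w_k|$ and $|r_k'|\le|w_k'|$. If $\sn,\sn'$ are inward unit normals at $y_k,y_k'$ respectively, then
\begin{equation}\label{eq:normal}
\ip{\sn}{D_k}\le\eps,\qquad\ip{\sn'}{D_k}\ge-\eps .
\end{equation}
For $|e|\le1$ and $A>0$ consider the convex function
\[
\Phi_e(D):=|D|^2-\ip{e}{D}^2+\max\bigl(A^2,\ip{e}{D}^2\bigr).
\]
It satisfies $\max(|D|^2,A^2)\le\Phi_e(D)\le|D|^2+A^2$. A subgradient at $D$ is $2D^\circ$, where $D^\circ=D-\ip{e}{D}e$ if $|\ip{e}{D}|\le A$, and $D^\circ=D$ otherwise. Thus
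\begin{equation}\label{eq:convex}
\Phi_e(D_{k+1})-\Phi_e(D_k)\le2\ip{D_{k+1}^\circ}{r_k-r_k'} .
\end{equation}

(b) Extend the inward unit normal to a Lipschitz map $\sn(\cdot)$ from $\calX$ into the closed unit ball. Take $A=2\eps$, and write $e=\sn(y_{k+1})$, $e'=\sn(y_{k+1}')$, $D=D_{k+1}$ and $\tau=|e-e'|$.

If $r_k\ne0$, then $r_k=|r_k|e$, and~\eqref{eq:normal} gives $\ip{D^\circ}{e}\le0$. If $r_k'\ne0$, then $r_k'=|r_k'|e'$, and $-\ip{D^\circ}{e'}\le2\tau|D|$, as the following cases show.
\begin{itemize}
\item If $|\ip{e}{D}|\le2\eps$, then $\ip{D^\circ}{e'}=\ip{D}{e'-e}+\ip{e}{D}\ip{e'-e}{e'}$.
\item If $\ip{e}{D}>2\eps$, then $-\ip{D}{e'}\le\ip{D}{e-e'}$.
\item If $\ip{e}{D}<-2\eps$, then~\eqref{eq:normal} gives $-\ip{D}{e'}\le\eps\le\ip{D}{e'-e}$.
\end{itemize}
Put $\phi_k=\Phi_{\sn(y_k)}(D_k)$. Since $|y_{k+1}-y_{k+1}'|\le|D_k+\delta_{k+1}|\le|D_k|+\eps$, we have $\tau|D|\le C\phi_k$. Also $|\Phi_e(D_k)-\phi_k|\le C|w_k||D_k|^2$. By~\eqref{eq:convex},
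\[
\phi_{k+1}\le\bigl(1+C(|w_k|+|w_k'|)\bigr)\phi_k,\qquad\phi_0=4\eps^2,
\]
which proves (b).

(c) Suppose $\calX$ contains the disc with center $o$ and radius $R$. Put $\alpha=R/\operatorname{diam}\calX\le1/2$ and $c=\alpha/100$. We first prove a local estimate. Let $i<j$ and $\Delta=|y_i-y_i'|$. We claim that
\begin{equation}\label{eq:block}
\frac\eps c\le\Delta\le R,\quad\sum_{i\le k<j}(|w_k|+|w_k'|)\le c\Delta
\quad\Longrightarrow\quad|D_j|^2\le|D_i|^2+(18\eps)^2 .
\end{equation}
During this block the midpoint of $y_k,y_k'$ moves by at most $c\Delta/2$. Suppose first that it starts at distance at least $c\Delta$ from $\partial\calX$. Then every inward unit normal $\sn$ at $y_k$ satisfies $\ip{\sn}{y_k-y_k'}\le-c\Delta\le-\eps$, so $\ip{\sn}{D_k}\le0$. The symmetric statement holds at $y_k'$. By~\eqref{eq:convex} with $e=0$, $|D_k|$ does not increase.

Otherwise, place the origin at a boundary point within $c\Delta$ of the initial midpoint, with inward normal $e=(0,1)$ there. Fix $k\in[i,j]$ and drop it from the notation, so that subscripts now denote coordinates. We have $|y+y'|\le3c\Delta$ and $y_2,y_2'\ge0$. Orienting the first axis once for the whole block, we obtain $|y|\le R$ and
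\[
y_2,y_2'\le3c\Delta,\qquad y_1\ge\frac\Delta4,\qquad y_1'\le-\frac\Delta4,\qquad
\frac\Delta2\le D_1\le2\Delta,\qquad|D_2|\le4c\Delta .
\]
Take $A=18\eps$, so that $D^\circ=(D_1,0)$ if $|D_2|\le18\eps$ and $D^\circ=D$ otherwise. Let $\sn$ be an inward unit normal at $y$. We show that $\ip{\sn}{D^\circ}\le0$. Since $0\in\calX$, we have $\ip{\sn}{y}\le0$. The inequalities $\ip{\sn}{o-y}\ge R$ and $\ip{e}{o}\ge R$ give $\ip{\sn+e}{o}\ge R$, and hence $|\sn+e|\ge\alpha$.
\begin{itemize}
\item Suppose $\sn_2\le1/2$. Then $|\sn+e|\ge\alpha$ forces $|\sn_1|\ge\alpha/2$, while $\ip{\sn}{y}\le0$ gives $\sn_1\le12c$. So $\sn_1\le-\alpha/2$, and $\ip{\sn}{D^\circ}\le-\alpha\Delta/4+4c\Delta<0$.
\item Suppose $\sn_2>1/2$. Then $\ip{\sn}{y}\le0$ gives $\sn_1\le0$, so $\sn_1D_1\le0$. It remains to show that $\ip{\sn}{D}>0$ implies $|D_2|\le18\eps$. If $\ip{\sn}{D}>0$, then
\[
\eps\ge\ip{\sn}{y'-y}\ge\ip{\sn}{y'}\ge|\sn_1|\Delta/4 .
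\]
Thus $|\sn_1D_1|\le8\eps$. By~\eqref{eq:normal}, $|\sn_2D_2|\le9\eps$, as required.
\end{itemize}
Symmetrically, $\ip{\sn'}{D^\circ}\ge0$ for inward normals at $y'$. By~\eqref{eq:convex}, $\Phi_e$ does not increase along the block. This proves~\eqref{eq:block}.

Now set $\Delta_0=\frac\alpha3\max_k|y_k-y_k'|\le R/3$. We may assume $\Delta_0\ge4\eps/c$. The distance $|y_k-y_k'|$ changes by at most $2\eps$ per step. Hence there is a time interval on which it stays in $[\Delta_0,3\Delta_0]$ and rises from at most $\Delta_0+2\eps$ to at least $2\Delta_0$. Cut this interval into at most $1+2S/(c\Delta_0)$ blocks, each with total input length at most $c\Delta_0$. Summing~\eqref{eq:block} gives
\[
(2\Delta_0-\eps)^2-(\Delta_0+3\eps)^2\le(18\eps)^2\Bigl(1+\frac{2S}{c\Delta_0}\Bigr).
\]
Since $\eps\le\Delta_0/800$, it follows that $\Delta_0^3\le CS\eps^2$.
\end{proof}

\section{Sharp convergence orders}\label{sec:main}

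We first explain why problem~\eqref{eq:problem} detects more than the covariance. At the origin the gradient of the expected loss is $b$, and three constraints are active. In terms of their gradients,
\[
b=(b_1-\lambda)e_1+(b_2-\lambda)e_2+\lambda(e_1+e_2)\qquad\text{for every }\lambda\in[0,b_1].
\]
For $z>0$, the Lagrangian has second derivative $1+\kappa\lambda$ in $z$. The optimization problem therefore does not determine the restoring force along the edge. When $z$ is of order $\sqrt h$, the shaved face has width of order $h$, the length of one step. How the projections are shared among the three faces then depends on the law of a single step, and the effective value of $\lambda$ is the mean multiplier $\ell_\nu$.

\subsection{Main results}

\begin{thm}[Main result]\label{thm:main}
Let $d\ge3$, and let $\nu\ne\tilde\nu$ be centered probability laws on $\R^d$ with the same finite covariance. There are orthonormal coordinates, parameters $\kappa\in(0,1]$ and $0<b_1<b_2$, and a function $c:(0,\infty]\to\R\setminus\{0\}$, such that problem~\eqref{eq:problem} on $\calX_\kappa$ has the following properties as $h\to0$.
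\begin{enumerate}
\item[(i)] For $\rho_0=\delta_0$, every $T\in(0,\infty)$ and $n=\lfloor T/h\rfloor$,
\[
\E G(\rho_n^\nu)-\E G(\rho_n^{\tilde\nu})=\bigl(c(T)+o(1)\bigr)\sqrt h .
\]
\item[(ii)] The same holds with $c(\infty)$ in place of $c(T)$, uniformly over all $\rho_0\in\calP_2(\calX_\kappa)$ and all $n\ge h^{-1}\log(1/h)$.
\end{enumerate}
\end{thm}

Taking $\tilde\nu$ Gaussian shows that the order $1/2$ in Proposition~\ref{prop:elementary}(a) is attained for every non-Gaussian $\nu$. Part (ii) shows that the error persists after contraction has erased the initial measure. The theorem also limits every other scheme built from finitely many moments, including schemes with corrected coefficients or a different boundary rule.

\begin{cor}\label{cor:moments}
Fix $d\ge3$, $m\ge2$ and $T>0$. There are two problems satisfying (B2) that share $\calX$, $\rho_0$, $G$, the expected loss, and all joint moments of the velocity field up to order $m$, and whose iterates $\rho_n,\rho_n'$ satisfy
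\[
\liminf_{h\to0}\ h^{-1/2}\inf_{A\in\R}\max\bigl\{|A-\E G(\rho_n)|,\ |A-\E G(\rho_n')|\bigr\}>0 .
\]
In particular, no approximation determined by these shared data has error $o(\sqrt h)$ on both problems.
\end{cor}

The body $\calX_\kappa$ is the intersection of a box with a region that has $C^{1,1}$ boundary. The next theorem shows that neither kind of boundary causes the failure on its own, and that three dimensions are needed.

\begin{thm}\label{thm:upper}
Let $\calX$ be a convex body, let (B2) hold, and let $G$ be $W_2$-Lipschitz. For every $\rho_0$,
\[
e_h(G,T)\le
\begin{cases}
Ch\log(1/h)&\text{if $\calX$ is a polytope or $\partial\calX$ is $C^{1,1}$},\\[2pt]
C\bigl(h\log(1/h)\bigr)^{2/3}&\text{if }d=2 .
\end{cases}
\]
\end{thm}

By Proposition~\ref{prop:elementary}(b), the first bound is sharp up to the logarithm on each such domain.

\subsection{The fluctuation limit}

In this subsection we assume $\sigma^2:=\E(\xi^{(3)})^2>0$ and write $a(z)=\frac\kappa2z_+^2$. Consider
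\begin{equation}\label{eq:sde}
dZ(t)=-\Bigl[Z(t)+\kappa\,Z(t)_+\,\ell_\nu\bigl(a(Z(t))\bigr)\Bigr]dt+\sigma\,dB(t),\qquad Z(0)=0,
\end{equation}
where $B$ is a Brownian motion. The drift is continuous with linear growth. By Girsanov's theorem, a weak solution exists and is unique in law~\cite[Section~5.3.B]{KS}. Put $\mu_\nu(T)=\E Z(T)$.

\begin{prop}\label{prop:limit}
For $\rho_0=\delta_0$ and $n=\lfloor T/h\rfloor$, we have $h^{-1/2}\E G(\rho_n^\nu)\to\mu_\nu(T)$ as $h\to0$. The limit $\mu_\nu(\infty)=\lim_{T\to\infty}\mu_\nu(T)$ exists, and $h^{-1/2}\E G(\rho_n^\nu)\to\mu_\nu(\infty)$ uniformly over $\rho_0$ and $n\ge h^{-1}\log(1/h)$.
\end{prop}

\begin{proof}
\emph{Step 1: removing the outer walls.} Start~\eqref{eq:particle} at $x_0=0$, projecting onto either $\calX_\kappa$ or $\calY_\kappa$. Both projections send $-hb$ to $0$, so $|x_{k+1}|\le|(1-h)x_k+h\xi_k|$. Therefore
\[
\E\bigl[|x_{k+1}|^2\mid\xi_0,\dots,\xi_{k-1}\bigr]\le(1-h)^2|x_k|^2+h^2s^2 .
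\]
Iterate this, and apply the maximal inequality to the nonnegative supermartingale $|x_k|^2+(n-k)h^2s^2$. We get
\begin{equation}\label{eq:apriori}
\sup_{k\ge0}\E|x_k|^2\le hs^2,\qquad\bP\Bigl(\max_{k\le n}|x_k|\ge R\Bigr)\le\frac{Ths^2}{R^2}.
\end{equation}
The two chains agree until the second leaves $[-1,1]^d$. By~\eqref{eq:apriori} and Cauchy--Schwarz, their means at step $n$ differ by $O(h)$. In Steps 2--4 we may therefore project onto $\calY_\kappa$.

\emph{Step 2: an exact two-scale recursion.} Set
\[
V_k=(p_k,q_k)/h,\qquad Z_k=z_k/\sqrt h,\qquad a_k=a(Z_k),\qquad\hat V_k=(1-h)V_k+\eta_k .
\]
The constraints defining $\calY_\kappa$ are convex and $C^1$, and Slater's condition holds. The KKT conditions and~\eqref{eq:slice} give
\begin{equation}\label{eq:twoscale}
\begin{aligned}
V_{k+1}&=\Pi_{a_{k+1}}(\hat V_k),\qquad\lambda_k:=\Lambda(a_{k+1},\hat V_k),\\
Z_{k+1}&=(1-h)Z_k+\sqrt h\,\xi_k^{(3)}-h\kappa\lambda_k(Z_{k+1})_+ .
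\end{aligned}
\end{equation}
The multiplier can fail to be unique only when $a_{k+1}=0$, and then the last term vanishes. Since $(1-h)x_k\in\calY_\kappa$, the projection moves its argument by at most $h|\gamma_k|$. Thus $0\le\lambda_k\le|\gamma_k|$.

From $|x_{k+1}-x_k|\le h|\gamma_k-x_k|$ and~\eqref{eq:apriori}, we get $\E|Z_{k+1}-Z_k|^2\le Ch$, and then $\E|a_{k+1}-a_k|\le C\sqrt h$. Also $\E|hV_k|\le s\sqrt h$. Put $\lambda_k^\circ=\Lambda(a_k,V_k+\eta_k)$, which is at most $|\eta_k|$ because $V_k\in K_{a_k}$. The Lipschitz bounds on $\Pi$ and $\Lambda$ yield
\begin{equation}\label{eq:freeze}
\E|V_{k+1}-\Pi_{a_k}(V_k+\eta_k)|+\E|\lambda_k-\lambda_k^\circ|\le C\sqrt h .
\end{equation}
Finally, $0\in\calY_\kappa$ gives $|x_{k+1}|\le|(1-h)x_k+h\gamma_k|$, and so
\[
\E|x_{k+1}|^2\le\E|x_k|^2-2h^2(1-h)b_1\E|V_k|+h^2\E|\gamma|^2 .
\]
Summing over $k$,
\begin{equation}\label{eq:tight}
h\sum_{k\le n}\E|V_k|\le C .
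\end{equation}

\emph{Step 3: compactness.} For $t\in[0,T]$ define
\[
Z^h(t)=Z_{\lfloor t/h\rfloor},\qquad
B^h(t)=\frac{\sqrt h}\sigma\sum_{k<\lfloor t/h\rfloor}\xi_k^{(3)},\qquad
\Gamma^h(dt,dv)=dt\,\delta_{V_{\lfloor t/h\rfloor}}(dv).
\]
By Donsker's theorem, $B^h$ converges in law to Brownian motion. By~\eqref{eq:twoscale}, the increments of $Z^h-\sigma B^h$ have the form $hH_k$ with $|H_k|\le(1+|\gamma_k|)\max_{j\le n}|Z_j|$. Hence $h\sum_{k<n}H_k^2$ is bounded in probability, by~\eqref{eq:apriori}. Cauchy--Schwarz now shows that $Z^h$ is tight with continuous limit points. The random measures $\Gamma^h$ are tight by~\eqref{eq:tight}.

Take a joint subsequential limit $(Z,B,\Gamma)$, and disintegrate $\Gamma=dt\,\Gamma_t(dv)$. By Skorokhod's representation we may assume almost sure convergence, uniform for the paths and weak for the measures. The increments of $B^h$ are independent of the past of $(Z^h,B^h)$. So $B$ is a Brownian motion in the filtration of $(Z,B)$.

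\emph{Step 4: identifying the limit.} Let $f$ be bounded and Lipschitz. Split $P_{a_k}f(V_k)-f(V_k)$ as
\[
\bigl[P_{a_k}f(V_k)-f(\Pi_{a_k}(V_k+\eta_k))\bigr]
+\bigl[f(\Pi_{a_k}(V_k+\eta_k))-f(V_{k+1})\bigr]
+\bigl[f(V_{k+1})-f(V_k)\bigr].
\]
The first term is a bounded martingale difference, the second is controlled by~\eqref{eq:freeze}, and the third telescopes. After multiplying by $h$ and summing over $k<\lfloor t/h\rfloor$, each contributes $O(\sqrt h)$ in $L^1$. In the limit,
\[
\int_0^t\!\!\int\bigl(P_{a(Z(\tau))}f-f\bigr)\,d\Gamma_\tau\,d\tau=0 .
\]
Use rational $t$ and a countable measure-determining family of functions $f$. Almost surely, $\Gamma_t$ is $P_{a(Z(t))}$-invariant for almost every $t$. By Proposition~\ref{prop:chain}, $\Gamma_t=\theta_{a(Z(t))}$ for these $t$.

Next, the bounds of Steps 1 and 2 show that
\[
h\sum_{k<n}\bigl|\lambda_k(Z_{k+1})_+-\lambda_k^\circ(Z_k)_+\bigr|
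\le h\sum_{k<n}|\gamma_k||Z_{k+1}-Z_k|+\max_{k\le n}|Z_k|\cdot h\sum_{k<n}|\lambda_k-\lambda_k^\circ|
\]
tends to zero in probability. The martingale $h\sum_k(Z_k)_+(\lambda_k^\circ-g(a_k,V_k))$ has variance $O(h)$. Consequently, in probability,
\[
h\sum_{k<\lfloor t/h\rfloor}\lambda_k(Z_{k+1})_+\longrightarrow
\int_0^tZ(\tau)_+\int g\bigl(a(Z(\tau)),v\bigr)\,\Gamma_\tau(dv)\,d\tau
=\int_0^tZ(\tau)_+\,\ell_\nu\bigl(a(Z(\tau))\bigr)\,d\tau .
\]
Thus every limit solves~\eqref{eq:sde}, and $Z_n$ converges in law to $Z(T)$. The means converge because $\E Z_n^2\le s^2$.

\emph{Step 5: long times.} Return to the chain in $\calX_\kappa$ started at $0$, and put $M_h(k)=h^{-1/2}\E z_k$. Each step of~\eqref{eq:particle} contracts distances by the factor $1-h$. For $k\ge j$, compare the chain with a copy restarted from $0$ at step $k-j$. By~\eqref{eq:apriori},
\[
|M_h(k)-M_h(j)|\le se^{-jh}.
\]
Letting $h\to0$ gives $|\mu_\nu(T')-\mu_\nu(T)|\le se^{-T}$ for $T'\ge T$, so $\mu_\nu(\infty)$ exists. Taking $j=\lfloor T/h\rfloor$, and letting first $h\to0$ and then $T\to\infty$, shows that $M_h(k)\to\mu_\nu(\infty)$ uniformly over $kh\ge\log(1/h)$. For such $k$ and any $\rho_0$, contraction also gives
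\[
|h^{-1/2}\E G(\rho_k^\nu)-M_h(k)|\le\sqrt{d/h}\;e^{-kh}\le\sqrt{dh}.\qedhere
\]
\end{proof}

The mean of the limit reveals $\ell_\nu(0)$ when either the curvature or the time is small. Note that the function $\ell_\nu$ does not depend on $\kappa$. Define
\[
\varsigma(t)^2:=\frac{\sigma^2}2(1-e^{-2t}),\qquad
J(T):=\frac1{\sqrt{2\pi}}\int_0^Te^{-(T-t)}\varsigma(t)\,dt .
\]
Then $J(T)>0$ for $T>0$, and $J(\infty)=\sigma/(2\sqrt\pi)$.

\begin{prop}\label{prop:expansion}
Fix $\nu$ and $b$. As $\kappa\min(T,1)\to0$, with $\kappa\in(0,1]$ and $T\in(0,\infty]$,
\[
\mu_\nu(T)=-\kappa J(T)\bigl(\ell_\nu(0)+o(1)\bigr).
\]
\end{prop}

\begin{proof}
Write $F(z)=z_+\ell_\nu(a(z))$ and $\delta=\kappa\min(T,1)$, and first let $T<\infty$. The process $U(t)=\sigma\int_0^te^{-(t-\tau)}dB(\tau)$ has law $\mathcal N(0,\varsigma(t)^2)$, and
\begin{equation}\label{eq:duhamel}
Z(t)=U(t)-\kappa\int_0^te^{-(t-\tau)}F(Z(\tau))\,d\tau .
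\end{equation}
Since $zF(z)\ge0$, It\^o's formula gives $\E Z(t)^2\le\varsigma(t)^2$. Using $0\le\ell_\nu\le b_1$, we obtain for $t\le T$
\[
\E|Z(t)-U(t)|\le b_1\delta\,\varsigma(t),\qquad\E\,a(Z(t))\le\sigma^2\delta .
\]
As $\ell_\nu$ is bounded and continuous, $\ell_\nu(a(Z(t)))\to\ell_\nu(0)$ in $L^2$ as $\delta\to0$, uniformly in $t\le T$. By Cauchy--Schwarz,
\[
\E F(Z(t))=\ell_\nu(0)\,\E U(t)_++o(1)\varsigma(t)=\bigl(\ell_\nu(0)+o(1)\bigr)\frac{\varsigma(t)}{\sqrt{2\pi}},
\]
where the $o(1)$ is bounded in terms of $\delta$ alone. Take expectations in~\eqref{eq:duhamel}. The case $T=\infty$ follows by letting $T\to\infty$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The common covariance $\Sigma$ is nonzero, since otherwise both laws equal $\delta_0$. The two characteristic functions differ on a nonempty open set. Choose $w\ne0$ in this set such that the range of $\Sigma$ is not contained in $\R w$. Then some unit vector $e_3\perp w$ has $\sigma^2=\ip{e_3}{\Sigma e_3}>0$. Since $d\ge3$, we can complete $e_3$ to an orthonormal basis with $e_2-e_1$ parallel to $w$.

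In these coordinates, $\chi:=\xi^{(2)}-\xi^{(1)}$ has different laws under $\nu$ and $\tilde\nu$. After exchanging $e_1$ and $e_2$ if necessary, the laws differ on $(0,\infty)$. The second distributional derivative of $\beta\mapsto\E(\chi-\beta)_+$ is the law of $\chi$. Hence there is $\beta>0$ with
\begin{equation}\label{eq:call}
\E_\nu(\chi-\beta)_+\ne\E_{\tilde\nu}(\chi-\beta)_+ .
\end{equation}
Set $b_2=b_1+\beta$. Since $\E(b_i-\xi^{(i)})_+=b_i+\E(\xi^{(i)}-b_i)_+$, the relations~\eqref{eq:ell0} imply
\[
\E\bigl|r_i-(b_i-\xi^{(i)})\bigr|\le2\E(\xi^{(i)}-b_i)_+\longrightarrow0\qquad\text{as }b_1\to\infty .
\]
Moreover, $\min(b_1-\xi^{(1)},b_2-\xi^{(2)})=b_1-\xi^{(1)}-(\chi-\beta)_+$. It follows that
\[
b_1-\ell_\nu(0)\longrightarrow\E_\nu(\chi-\beta)_+,
\]
and likewise for $\tilde\nu$. By~\eqref{eq:call}, we can fix $b_1$ so large that $\ell_\nu(0)\ne\ell_{\tilde\nu}(0)$.

The two laws have the same $\sigma$, and hence the same $J$. By Proposition~\ref{prop:expansion}, we can now fix $\kappa$ so small that $c(T):=\mu_\nu(T)-\mu_{\tilde\nu}(T)$ satisfies
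\[
|c(T)|\ge\frac\kappa2\,|\ell_\nu(0)-\ell_{\tilde\nu}(0)|\,J(T)>0\qquad\text{for all }T\in(0,\infty].
\]
Proposition~\ref{prop:limit} gives both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Condition a $\mathrm{Binomial}(m+1,1/2)$ variable to be even, or to be odd. The resulting laws are distinct. Their moments agree up to order $m$, because $\sum_j(-1)^j\binom{m+1}{j}j^i=0$ for $0\le i\le m$. Center them, place them on a line in $\R^d$, and apply Theorem~\ref{thm:main}(i). The velocity field is $x+b-\xi$, so the two problems share all the listed data. The lower limit equals $|c(T)|/2$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\zeta_k\in\R^N$ have coordinates $\mathbf 1_{\{\gamma_k=j\}}-\bP(\gamma=j)$, and write $\bu(X)\zeta=\sum_j\zeta^{(j)}\bu_j(X)$. Then $\bu_{\gamma_k}(X)=\bar\bu(X)+\bu(X)\zeta_k$. The Gaussian field is obtained by replacing the $\zeta_k$ with independent centered Gaussian vectors $\tilde\zeta_k$ of the same covariance.

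We use Zaitsev's multidimensional Koml\'os--Major--Tusn\'ady theorem~\cite{Zai}, applied on the range of this covariance. It implies that a sequence of bounded, centered i.i.d.\ vectors can be coupled with its Gaussian counterpart so that
\[
\Xi:=\max_{k\le n}\Bigl|\sum_{i<k}(\zeta_i-\tilde\zeta_i)\Bigr|
\qquad\text{satisfies}\qquad\E\,\Xi^2\le C\log^2(n+2).
\]
This coupling need not be adapted, so we first freeze the noise coefficients. Define
\[
Y_0=\mathrm{Id},\qquad Y_{k+1}=\pi_\calX\circ\bigl(Y_k-h\bar\bu(Y_k)-h\bu(\bar X_k)\zeta_k\bigr),
\]
and define $\tilde Y_k$ in the same way from $\tilde\zeta_k$. In the filtration of $(\zeta_k)$ alone,
\[
\E\|X_{k+1}-Y_{k+1}\|_\bH^2\le(1+Ch)\,\E\|X_k-Y_k\|_\bH^2+Ch^2\,\E\|X_k-\bar X_k\|_\bH^2 .
\]
By Proposition~\ref{prop:elementary}(a), $\E\|X_n-Y_n\|_\bH\le Ch$. In the same way, $\E\|\tilde X_n-\tilde Y_n\|_\bH\le Ch$.

We compare $Y$ and $\tilde Y$ pathwise, through the intermediate sequence
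\[
Y_0'=\mathrm{Id},\qquad Y_{k+1}'=\pi_\calX\circ\bigl(Y_k'-h\bar\bu(Y_k)-h\bu(\bar X_k)\tilde\zeta_k\bigr).
\]
For each $x$, the coefficients $\bu_j(\bar X_k)(x)$ are bounded and change by at most $Ch$ per step. Summation by parts shows that the cumulative inputs of $Y_k(x)$ and $Y_k'(x)$ differ by at most $Ch\,\Xi$. Also $|\tilde\zeta_k|\le|\zeta_k|+2\Xi$. Thus Proposition~\ref{prop:stability} applies, for every $x$, with
\[
\eps=Ch(1+\Xi),\qquad S=Ch\sum_{k<n}(1+|\tilde\zeta_k|).
\]
Let $\Omega$ be the bound it provides, so that $\max_k\|Y_k-Y_k'\|_\bH\le\Omega$. Then
\[
\|Y_{k+1}'-\tilde Y_{k+1}\|_\bH\le(1+Ch)\|Y_k'-\tilde Y_k\|_\bH+Ch\,\Omega,
\]
and hence $\|Y_n-\tilde Y_n\|_\bH\le C\Omega$. Altogether,
\[
e_h(G,T)\le C\,\E\|X_n-\tilde X_n\|_\bH\le C(h+\E\Omega).
\]
By Jensen's inequality, each exponential moment of $S$ is bounded uniformly in $h$. Cauchy--Schwarz therefore gives $\E\Omega\le Ch\log(1/h)$ in cases (a) and (b) of Proposition~\ref{prop:stability}, and $\E\Omega\le C(h\log(1/h))^{2/3}$ in case (c).
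\end{proof}

\section{An explicit benchmark}\label{sec:benchmark}

The problem in Theorem~\ref{thm:main} depends on both noise laws. We now give a single problem that separates one law from all others with the same mean and covariance. It uses the two-point variable from the solvable benchmark of~\cite{OLY},
\begin{equation}\label{eq:twopoint}
\bP(\chi=2)=\frac13,\qquad\bP(\chi=-1)=\frac23,
\end{equation}
which has mean $0$ and variance $2$. In~\eqref{eq:problem} take
\[
d=3,\qquad\kappa=1,\qquad b=\bigl(1,\tfrac32,0\bigr),\qquad\xi=\chi\,(-1,0,1),\qquad\rho_0=\delta_0 .
\]

\begin{thm}\label{thm:benchmark}
Let $\nu$ be the law of this $\xi$, and let $\tilde\nu\ne\nu$ be any centered law with the same covariance. Then
\[
\E G(\rho_n^\nu)-\E G(\rho_n^{\tilde\nu})=\bigl(c(T)+o(1)\bigr)\sqrt h,
\]
where $c(T)\sim c_*T^{3/2}$ as $T\to0$, for a constant $c_*>0$ depending on $\tilde\nu$.
\end{thm}

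\begin{proof}
The covariance has rank one. So under either law $\xi=\chi(-1,0,1)$, with $\E\chi=0$ and $\E\chi^2=2$. By~\eqref{eq:ell0}, we have $r_2=3/2$, $r_1\le(1+\chi)_+$ and $\E r_1=1$. Therefore, for either law,
\[
1-\ell(0)=\E\bigl(r_1-\tfrac32\bigr)_+\le\E\bigl(\chi-\tfrac12\bigr)_+
=\tfrac12\E\bigl|\chi-\tfrac12\bigr|-\tfrac14\le\tfrac12 .
\]
The last step uses Cauchy--Schwarz and $\E(\chi-\frac12)^2=\frac94$, as in Scarf's extremal bound~\cite{Sca}. Equality there forces $|\chi-\frac12|=\frac32$ almost surely, which together with $\E\chi=0$ is~\eqref{eq:twopoint}. Under~\eqref{eq:twopoint} we have $1+\chi\ge0$, so $r_1=1+\chi$ and equality holds throughout. Hence $\ell_\nu(0)=\frac12<\ell_{\tilde\nu}(0)$.

Since $\sigma^2=2$, we have $J(T)\sim\frac2{3\sqrt\pi}T^{3/2}$ as $T\to0$. Propositions~\ref{prop:limit} and~\ref{prop:expansion} give the claim with $c_*=\frac2{3\sqrt\pi}\bigl(\ell_{\tilde\nu}(0)-\frac12\bigr)$.
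\end{proof}

With an inactive boundary, this loss and this two-point variable give an error of exact order $h^2$ in~\cite{OLY}. On $\calX_1$, the only noise law with the correct mean and covariance that achieves error $o(\sqrt h)$ throughout an interval $[0,T]$ is the true one.

\section{Conclusion}\label{sec:conclusion}

On general compact convex sets in dimension at least three, the Gaussian approximation of projected SGD over $\calP_2$ has weak order exactly $1/2$. No approximation based on finitely many moments does better, and strong convexity does not help. The cause is a non-unique Lagrange multiplier whose effective value is selected by the full noise law. Any positive result beyond order $1/2$ must therefore exclude this situation. Theorem~\ref{thm:upper} gives three classes of domains that do so.

The lower bounds concern degenerate minimizers, and we do not claim that such minimizers are typical. The fixed-time statements start from the minimizer, while arbitrary initial measures are covered after time $\log(1/h)$. The upper bounds in Theorem~\ref{thm:upper} are proved for finite sums. We have not determined whether their logarithm is necessary, nor the exact planar order in the range $[2/3,1]$.

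\end{document}
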